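# Optimally Trained Flows Can Make Annealed Flow Transport Exponentially Slower than SMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Flow Transport (AFT) inserts a learned normalizing flow between consecutive temperatures of a Sequential Monte Carlo (SMC) sampler. Each flow minimizes a Kullback–Leibler divergence over a family containing the identity, so one might expect AFT never to be much worse than SMC. We show that it can be exponentially worse. On a Gaussian target with condition number $\kappa$, SMC with Langevin kernels has cost polylogarithmic in $\kappa$. With optimal mean-field flows, the cost is at least $\kappa^{1/3}$, up to logarithms, for every schedule. When diagonal affine flows are trained on the particles, AFT needs order $d\log\kappa$ temperatures in dimension $d$, where $\sqrt d\log\kappa$ suffice for SMC. Finally, for every uniformly smooth flow family containing dilations, we construct a planar target on which one particle without flows succeeds in $O(S^2\log S)$ Metropolis steps, while the optimal flows require $e^{\Omega(S^2)}$ particles. Here $S$ is the logarithmic range of the temperatures.

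## 1. Introduction

Consider estimating the normalizing constant of a density $\pi$ on $\mathbb R^d$. Annealed Importance Sampling (AIS) (Neal, 2001) and SMC samplers (Del Moral et al., 2006) move weighted particles through densities $\pi_0,\dots,\pi_K=\pi$ using Markov chain Monte Carlo (MCMC) kernels. AFT (Arbel et al., 2021) also applies at each step a flow $T_k$, chosen in a family $\mathcal T$ to minimize $\mathrm{KL}(T_\#\pi_{k-1}\|\pi_k)$. The identity flow gives back SMC.

Arbel et al. prove that flows reduce the asymptotic variance to that of independent sampling when they transport exactly. Practical flows are not exact, and it is natural to ask whether some comparison with SMC survives. Their first experiment contains a warning: in two dimensions, mean-field flows increase the variance when $K$ is small. We show that this effect can be exponentially large and need not disappear as $K$ grows.

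The cause is that the loss ignores the kernels. A flow may lower the loss by removing an error that MCMC would have corrected quickly, while creating a smaller error in a direction where MCMC hardly moves. The new errors then accumulate over all temperatures.

We make three contributions.

- For a Gaussian target, we prove an exponential separation between SMC and AFT with optimal mean-field flows, for every schedule and resampling threshold. Without resampling, the dependence on the condition number is tight up to logarithms (Theorem 1).
- For the same target, we analyze diagonal affine flows trained on the particles. They raise the required number of temperatures from $O(\sqrt d\log\kappa)$ to $\Omega(d\log\kappa)$, even with very large populations (Theorem 2).
- We prove that a richer architecture does not remove the problem. Every uniformly smooth family containing dilations has a target on which its optimal flows are exponentially harmful (Theorem 3).

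**Related Work.** Deterministic maps were added to annealing by Vaikuntanathan and Jarzynski (2008, 2011). The per-step loss of AFT is also the population objective of CRAFT (Matthews et al., 2022), so Theorems 1 and 3 apply to its optimum. Matthews et al. identify overfitting as a weakness of AFT, whereas our failures occur without overfitting. That a mean-field fit underestimates variances is well known (Turner and Sahani, 2011; Margossian and Saul, 2023). Theorem 1 shows that splitting the fit into arbitrarily many small steps does not cure this.

Several results limit annealing when mass must move between separated modes (Máté and Fleuret, 2023; Guo et al., 2025; Carbone, 2026). Those obstructions are present without flows. In our examples annealing is efficient and the flow creates the obstruction. We know of no earlier lower bound of this kind.

The error of slow annealing is governed by the autocorrelations of the work and not only by its variance (Sivak and Crooks, 2012; Patel et al., 2026). Aarts et al. (2026) make the same observation for the residual of a learned flow. This idea guided our constructions. Our upper bounds for SMC follow standard calculations (Neal, 2001; Syed et al., 2024). The slow motion of Metropolis chains along ridges was studied by Beskos et al. (2018).

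## 2. Annealed Flow Transport samplers

### 2.1 Algorithm

Write $\pi_k=\gamma_k/Z_k$ with $\gamma_k=e^{-V_k}$, and let $Z=Z_K/Z_0$. The sampler starts from $N$ independent particles $X_0^i\sim\pi_0$, with weights $W_0^i=1/N$ and $Z_0^N=1$. Step $k$ has four parts.

1. Transport each particle by $T_k$.
2. Set $Z_k^N=Z_{k-1}^N\sum_iW_{k-1}^iG_k(X_{k-1}^i)$ and $W_k^i\propto W_{k-1}^iG_k(X_{k-1}^i)$, where
$$G_k(x)=\gamma_k(T_k(x))\,|\det\nabla T_k(x)|/\gamma_{k-1}(x).$$
3. If $1/\sum_i(W_k^i)^2\le AN$, resample multinomially and reset the weights to $1/N$. Here $A\in[1/N,1]$ is a threshold.
4. Move each particle independently by a $\pi_k$-invariant kernel $M_k$.

We write $\pi_k^N=\sum_iW_k^i\delta_{X_k^i}$. At the end of every step, $\sum_i(W_k^i)^2\le 1/(AN)$. By *SMC* we mean this algorithm with $T_k=\mathrm{Id}$. With one particle it is AIS.

### 2.2 Training the flows

Let $h_T=V_k\circ T-V_{k-1}-\log|\det\nabla T|$. We distinguish two regimes.

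- **Exact training.** $T_k$ minimizes $\pi_{k-1}[h_T]$, or equivalently $\mathrm{KL}(T_\#\pi_{k-1}\|\pi_k)$. This is the limit of infinite training data, on which the scaling limit of Arbel et al. is based.
- **Particle training.** $T_k$ minimizes $\pi_{k-1}^N[h_T]$, as in their Algorithm 1. As in their Algorithm 2, an independent *test population* may be run through the learned flows to obtain an unbiased estimate of $Z$.

Schedules and kernels are fixed in advance throughout.

### 2.3 Measuring failure

We use the *recovered fraction*
$$\mathcal F=\mathbb E[\min(1,Z_K^N/Z)].$$
If $Z_K^N\ge Z/2$ with probability at least $1/2$, then $\mathcal F\ge1/4$. A small $\mathcal F$ therefore means that a typical run severely underestimates $Z$, which is stronger than having a large variance. The following missing-mass bound is in the spirit of Chatterjee and Diaconis (2018).

**Lemma 1.** *If the flows are deterministic, then for every Borel set $U$,*
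$$\mathcal F\le\pi(U)+\mathbb P(X_K^i\notin U\text{ for some }i).$$

The proof is in Appendix A.

## 3. Gaussian targets

### 3.1 Settings

Let $d\ge2$, $r=d-1$ and $\mathbf u=(1,\dots,1)/\sqrt d$. Write $x=y\mathbf u+z$ with $z\perp\mathbf u$, and set
$$V_k(x)=\tfrac12\big(y^2+b_k|z|^2\big),\qquad 1=b_0<\dots<b_K=\kappa,\qquad \rho_k=b_k/b_{k-1}.$$
This is the geometric path from $\mathcal N(0,I)$ to a Gaussian whose coordinates are nearly equal, as in a hierarchical model with small between-group variance. Under every $\pi_k$, $y$ is standard normal. We write $\hat v_k$ for the variance of $y$ under $\pi_k^N$.

The kernel $M_k$ runs the Langevin diffusion for time $m_k/b_k$. With $\zeta=\sqrt{b_k}\,z$, $a_k=e^{-m_k/b_k}$ and a standard normal vector $(\xi^y,\xi^z)\in\mathbb R\times\mathbb R^r$, it acts by
$$y\mapsto a_ky+\sqrt{1-a_k^2}\,\xi^y,\qquad \zeta\mapsto e^{-m_k}\zeta+\sqrt{1-e^{-2m_k}}\,\xi^z. \tag{1}$$
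The unadjusted Langevin algorithm is stable only for step sizes below $2/b_k$, so $m_k$ plays the role of a number of MCMC steps. We define the cost as $N(K+\sum_km_k)$. The letter $C$ denotes universal constants.

### 3.2 The sampler without flows

**Proposition 1.** *Let $b_k=\kappa^{k/K}$ and $m_k=m\ge1$. Suppose $K\ge\sqrt d\log\kappa$ and $ANK\ge d\log^2\kappa$. For $\varepsilon\in(0,1)$, SMC satisfies*
$$\mathbb P\big(|Z_K^N/Z-1|>\varepsilon\big)\le\frac{2d\log^2\kappa}{ANK\varepsilon^2}+dKN^2e^{-m},$$
$$\mathbb P\big(\max_{k\le K}|\hat v_k-1|>\varepsilon\big)\le\frac{CK^2}{AN\varepsilon^2}+dKN^2e^{-m}.$$

Thus one particle estimates $Z$ to constant relative accuracy with $K=O(d\log^2\kappa)$ and $m=O(\log(dK))$. With $AN$ of order $\sqrt d\log\kappa$, it suffices to take $K=\lceil\sqrt d\log\kappa\rceil$. The kernels barely move $y$ at low temperatures, but $y$ already has the right law. The proof is in Appendix A.

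### 3.3 Exactly trained flows

A flow is *mean-field* if it applies an increasing $C^1$ diffeomorphism to each coordinate. Diagonal affine flows and coordinatewise splines, both used by Arbel et al., are examples.

**Theorem 1.** *Let $\mathcal T$ be a family of mean-field flows containing the dilations $x\mapsto cx$, $0<c\le1$. Take any schedule and any kernels (1) with $\sum_km_k\le\bar m$, where $1\le\bar m\le\kappa$. If resampling occurs at most $R$ times, then exactly trained AFT satisfies, for all $\eta\in(0,1)$,*
$$\mathcal F\le\eta+2\sqrt{(R+1)\log\frac{2N(K+1)^2}{\eta}}\;\Big(\frac{\bar m}{\kappa}\Big)^{\frac{d-1}{2d}}.$$

In particular, $\mathcal F\ge1/4$ requires
$$\bar m\ \ge\ \frac{\kappa}{C\,(R+1)^2\log^2(2NK)}.$$
Since $R\le K$, the cost is always at least $\kappa^{1/3}$ up to logarithms. Without resampling it is at least $\kappa$ up to logarithms. This is tight for fixed $d$: one particle succeeds with $K=O(d\log^2\kappa)$ and $m_k=O(\kappa\log(dK))$. The flows thus force the sampler to pay the full mixing time, which annealing alone avoids. The theorem and its tightness are proved in Appendix B.

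The optimal flow is the dilation by $c_k$, where
$$c_k^{-2}=(1+r\rho_k)/d. \tag{2}$$
It is a good flow according to the loss. As $\rho_k\to1$, it lowers the KL from $\frac r4\log^2\rho_k$ to $\frac r{4d}\log^2\rho_k$, to leading order. However, it shrinks $y$ together with $z$, and the kernels cannot undo this.

### 3.4 Flows trained on the particles

Particle training has a feedback that exact training lacks: when $\hat v_k$ falls, the next flow contracts less. The feedback acts only after the particles have the wrong variance, and it is too weak for coarse schedules.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\mathcal T$ be the affine maps with positive diagonal linear part, trained on the particles. Take any schedule and $m_k=m$, and suppose that*
$$m\ge2\log\kappa,\qquad AN\ge C(dK)^4\log^2\kappa,\qquad CK^2m\big(d+\log(N\kappa)\big)\le\kappa^{1/4}. \tag{3}$$
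*Then with probability at least $1-2/\kappa$:*

1. *$\min_{k\le K}\hat v_k\le\kappa^{-d/(4(d+K))}$;*
2. *if $K\le\frac12(d-1)\log\kappa$, the final particles lie in a set of diameter at most $\kappa^{-1/8}$.*

*In the second case, a test population of $N$ particles has $\mathcal F\le\kappa^{-1/8}$.*

The lower bound on $N$ excludes overfitting, and its exponent is not optimized. If $d$, $K$, $m$ and $1/A$ are polylogarithmic in $\kappa$, then (3) allows every $N$ from a polylogarithm of $\kappa$ up to $\exp(\kappa^{1/5})$.

For example, fix $d\ge7$ and take $A=0.3$, $N=\lceil\kappa\rceil$, $m=3\log\kappa$, $K=\lceil\sqrt d\log\kappa\rceil$ and $b_k=\kappa^{k/K}$. As $\kappa\to\infty$, the ratio $Z_K^N/Z$ tends in probability to $1$ for SMC and to $0$ for the test population of AFT.

Part 1 also applies to finer schedules. Keeping every $\hat v_k$ within $\varepsilon\le1/2$ of its true value requires $d+K\ge d\log\kappa/(8\varepsilon)$, for every $N$ allowed by (3). SMC achieves any such accuracy with $\lceil\sqrt d\log\kappa\rceil$ temperatures and polynomially many particles. We do not claim an exponential slowdown for particle training with fine schedules, and we do not analyze early stopping. The proof is in Appendix C.

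## 4. General flow families

The Gaussian example disappears with full affine flows or with a well-chosen preconditioner. We now show that no fixed smooth family is safe, and that constant preconditioners do not help.

### 4.1 Settings

Fix $S\ge1$ and a family $\mathcal T$ of $C^1$ diffeomorphisms of $\mathbb R^2$ satisfying two assumptions.

**(T1)** The norms $\|\nabla T\|$ and $\|(\nabla T)^{-1}\|$ are bounded uniformly over $\mathcal T$ and $\mathbb R^2$. The Jacobians $\{\nabla T:T\in\mathcal T\}$ are equicontinuous on compact sets.

**(T2)** $\mathcal T$ contains $x\mapsto e^{-t}x$ for $0\le t\le S/2$.

Assumptions (C) and (F) of Arbel et al. imply (T1). The family may be infinite-dimensional.

For odd $J\ge3$, let $e_j=(\cos\frac{2\pi j}J,\sin\frac{2\pi j}J)$, and let $\Gamma$ be the union of the $J$ rays $\mathbb R_+e_j$. Write $x=s(x)e_j+n(x)e_j^\perp$, where $j$ indexes a nearest ray. With $q$ the standard log-normal density, define
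$$\gamma_b(x)=q(s(x))\exp\big(-b\,n(x)^2/2\big),\qquad J^6=b_0<\dots<b_K=e^SJ^6.$$
This is a geometric path of star-shaped densities $\pi_b$ whose arms become thinner. The initial law is easy to sample. Indeed, $\pi_b$ is the law of
$$X=s\,e_j+b^{-1/2}\xi\,e_j^\perp,\qquad j\text{ uniform},\quad s\sim q,\quad\xi\sim\mathcal N(0,1), \tag{4}$$
conditioned on $b^{-1/2}|\xi|\le s\tan(\pi/J)$. The probability of this event tends to one as $J\to\infty$. Since minimizers need not exist, exact training here means minimizing the KL to within $1/J$.

### 4.2 Exponential separation

**Theorem 3.** *Fix $S\ge1$, a budget $B\ge1$ and a family satisfying (T1) and (T2). For all sufficiently large odd $J$, the following hold.*

1. *Run SMC with one particle, $K=\lceil CS^2\rceil$ and $b_k=b_0e^{kS/K}$. Use $\lceil C\log(2K)\rceil$ random-walk Metropolis steps per temperature, with increments $\mathcal N(0,I/b_k)$. Then $|Z_K^N/Z-1|\le0.1$ with probability at least $0.9$. The constant $C$ is universal.*
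2. *Run exactly trained AFT with any $N$ and $A$ and any schedule with $K\le B$. Use at most $B$ random-walk Metropolis steps per temperature, with arbitrary symmetric increment laws. Then*
$$\mathcal F\le(N+1)\,e^{-S^2/72}.$$

Taking $B=e^{S^2}$ shows that AFT needs exponentially many particles, temperatures or Metropolis steps, while SMC needs $O(S^2\log(2S))$ steps in total.

The proof, in Appendix D, rests on a rigidity property. A smooth map that sends a dense star into itself can make the arms thinner only by moving points toward the origin. The optimal flow is therefore close to a dilation, however rich $\mathcal T$ is.

## 5. Conclusion

Minimizing the AFT loss can turn an easy annealing problem into an exponentially hard one. The variance reduction known for exact flows therefore has no general counterpart for optimal inexact flows. This does not contradict the limit theorems of Arbel et al., which concern a fixed target and assume bounded weights.

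Our results do not cover flows that evaluate $\nabla V_k$, or kernels adapted to the geometry of each arm. Losses that account for the kernels, and Metropolis moves along the learned flow itself, are natural candidates for a safeguard.

## A. Proofs of the preliminary results

### A.1 Proof of Lemma 1

Whether resampling occurs at step $k$ is determined by the state at time $k-1$, and resampling is conditionally unbiased. The conditional mean of $Z_k^N\pi_k^N[f]$ is therefore $Z_{k-1}^N\pi_{k-1}^N[G_k\,(M_kf)\circ T_k]$. A change of variables gives
$$\pi_{k-1}[G_k\,(M_kf)\circ T_k]=(Z_k/Z_{k-1})\,\pi_k[f].$$
By induction, $\mathbb E[Z_K^N\pi_K^N(U)]=Z\pi(U)$. When all particles lie in $U$, we have $\pi_K^N(U)=1$. Otherwise we bound $\min(1,Z_K^N/Z)$ by one. ∎

### A.2 Proof of Proposition 1

Let $\delta=K^{-1}\log\kappa$ and $\rho=e^\delta$, so $d\delta^2\le1$. Define the *ideal sampler* by replacing the update of $\zeta$ in (1) with a fresh standard normal draw.

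**Coupling.** Let $D$ be a $p\times p$ diagonal matrix with entries in $[0,\lambda]$, where $\lambda^2\le1/2$. The Gaussian KL formula and Pinsker's inequality give
$$\|\mathcal N(Dx,I-D^2)-\mathcal N(0,I)\|_{\rm TV}\le\tfrac\lambda2\sqrt{|x|^2+p}. \tag{5}$$
In the ideal sampler, the input of each $\zeta$-update is $\sqrt\rho$ times one of $N$ standard normal vectors. Its second moment is at most $eNr$. Summing (5) over the $NK$ updates, the two samplers can be coupled to agree except with probability $dKN^2e^{-m}$. It remains to analyze the ideal sampler.

**Normalizing constant.** The factors $G_kZ_{k-1}/Z_k=\rho^{r/2}e^{-(\rho-1)|\zeta|^2/2}$ are independent with mean one. Their second moment is
$$\Big(\frac{\rho^2}{2\rho-1}\Big)^{r/2}\le(2\cosh\delta-1)^{r/2}\le e^{r\delta^2/2},$$
so their variance is at most $r\delta^2\le1$. Hence $\bar Z_k=Z_k^NZ_0/Z_k$ is a martingale, and
$$\mathbb E\bar Z_K^2\le\Big(1+\frac{r\delta^2}{AN}\Big)^K\le1+\frac{2r\log^2\kappa}{ANK}\le3. \tag{6}$$
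Chebyshev's inequality gives the first claim.

**Variances.** Let $f(y)$ be $y$ or $(y^2-1)/\sqrt2$, and put $F_k=\bar Z_k\pi_k^N[f]$. The weights and genealogy depend only on the $\zeta$'s and the resampling draws. Conditionally on them, each $y_k^i$ is standard normal.

Reweighting and resampling preserve the conditional mean of $F_k$, and mutation multiplies it by $a_k$ or $a_k^2$. Each of these three operations adds a conditional variance whose expectation is at most $\mathbb E\bar Z_K^2/(AN)$. Thus $\mathbb EF_k^2\le10K/(AN)$. Doob's inequality and (6) give $\mathbb P(\min_k\bar Z_k<1/2)\le8K/(AN)$. Since $\hat v_k-1=\pi_k^N[y^2-1]-\pi_k^N[y]^2$, Chebyshev's inequality and a union bound over $k$ give the second claim. ∎

## B. Proof of the lower bound for mean-field flows

### B.1 Proof of Theorem 1

By Lemma 2 below, $T_k(x)=c_kx$ with $c_k$ given by (2). The weighted arithmetic–geometric mean inequality gives $c_k^2\le\rho_k^{-r/d}$.

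Along the ancestral line of a final particle, (1) yields
$$y_K=\sum_{k=0}^Kp_k\,\xi_k^{y,i(k)},\qquad p_0=\prod_{l\ge1}a_lc_l,\qquad p_k=\sqrt{1-a_k^2}\prod_{l>k}a_lc_l.$$
Here $\xi_0^{y,i}=y_0^i$, and $i(k)$ is the label of the ancestor at time $k$.

The sum $\sigma_K^2=\sum_kp_k^2$ obeys $\sigma_0^2=1$ and $\sigma_k^2=a_k^2c_k^2\sigma_{k-1}^2+1-a_k^2$. In particular $\sigma_k^2\le1$. Let $j$ be the last index with $b_j\le\bar m$. Using $1-a_k^2\le2m_k/b_k$,
$$\sigma_K^2\le\Big(\frac{b_j}\kappa\Big)^{r/d}+\sum_{k>j}\frac{2m_k}{b_k}\Big(\frac{b_k}\kappa\Big)^{r/d}\le3\Big(\frac{\bar m}\kappa\Big)^{r/d}.$$
The last step uses $b_k^{-1/d}\le\bar m^{-1/d}$ for $k>j$.

Put $\ell=\log(2N(K+1)^2/\eta)$. With probability at least $1-\eta$, every label $i$ and every interval $I\subseteq\{0,\dots,K\}$ satisfy
$$\Big|\sum_{k\in I}p_k\xi_k^{y,i}\Big|\le\Big(2\ell\sum_{k\in I}p_k^2\Big)^{1/2}.$$
The label $i(k)$ changes at most $R$ times. By Cauchy–Schwarz, every final particle then has $|y_K|\le w:=\sigma_K\sqrt{2(R+1)\ell}$. Apply Lemma 1 with $U=\{|y|\le w\}$, whose mass is at most $0.8w$. ∎

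### B.2 The optimal flow

The following argument is an instance of displacement convexity (McCann, 1997). Write $P_k=\mathbf u\mathbf u^\top+b_k(I-\mathbf u\mathbf u^\top)$ for the precision matrix of $\pi_k$.

**Lemma 2.** *The dilation (2) is the unique minimizer of $\pi_{k-1}[h_T]$ among mean-field flows.*

*Proof.* Let $c=c_k$, let $X\sim\pi_{k-1}$, and write $T(x)=cx+g(x)$ with $g(x)=(g_i(x_i))_i$. We may assume the KL is finite, in which case $T(X)$ has finite second moment. Since $P_k\succeq I$ and $-\log$ is convex,
$$h_T(x)-h_{c\,\mathrm{Id}}(x)\ge\tfrac12|g(x)|^2+\sum_i\Big[c\,(P_kx)_i\,g_i(x_i)-g_i'(x_i)/c\Big].$$
Every diagonal entry of $P_kP_{k-1}^{-1}$ equals $(1+r\rho_k)/d=c^{-2}$. Hence
$$\mathbb E[(P_kX)_i\mid X_i]=c^{-2}X_i/\mathrm{Var}(X_i).$$
Gaussian integration by parts, justified by $g_i'>-c$, gives $\mathbb Eg_i'(X_i)=\mathbb E[X_ig_i(X_i)]/\mathrm{Var}(X_i)$. Each bracket therefore has mean zero. ∎

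### B.3 Tightness

Take $N=1$ and $b_k=\kappa^{k/K}$ with $K\ge\log\kappa$. Suppose first that $M_k(x,\cdot)=\pi_k$. Then $w=Z_K^N/Z$ has mean one, and
$$-\mathbb E\log w=\sum_k\mathrm{KL}\big((T_k)_\#\pi_{k-1}\|\pi_k\big)\le\sum_k\mathrm{KL}(\pi_{k-1}\|\pi_k)\le\frac{r\log^2\kappa}K.$$
Pinsker's inequality gives $\mathbb E|w-1|\le(2r\log^2\kappa/K)^{1/2}$.

In standardized coordinates, the input of each kernel has second moment $c_k^2(1+r\rho_k)=d$. By (5), using the kernels (1) with $m_k=m\ge\kappa$ instead changes the law of the run by at most $K\sqrt d\,e^{-m/\kappa}$ in total variation. This proves the upper bound stated after Theorem 1.

## C. Proof of the lower bound for particle training

Let $\hat\Sigma_k$ be the covariance of $\pi_k^N$, and let $D_k$ be the linear part of $T_k$. Define
$$\epsilon=\frac1{K\sqrt d},\qquad \Sigma_k^\circ=\hat v_k\mathbf u\mathbf u^\top+\frac{I-\mathbf u\mathbf u^\top}{b_k},\qquad \hat c_k^{-2}=\frac{\hat v_{k-1}+r\rho_k}d.$$
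Almost surely $\hat v_k>0$. We set $\xi_0^i=X_0^i$.

### C.1 Proof of Theorem 2

Let $\Xi=\sqrt d+\sqrt{2\log(N(K+1)\kappa)}$. With probability at least $1-1/\kappa$, all the standard normal vectors $\xi_k^i$ have norm at most $\Xi$. We work on the intersection of this event with the event of Lemma 4 below.

**Diameters.** Let $\Delta_k$ be the larger of the diameters of the particle cloud before and after the $k$-th mutation. Resampling does not increase the diameter. Mutation is a linear contraction plus a noise of norm at most $\sqrt{2m/b_k}\,\Xi$. Hence $\Delta_0\le2\Xi$ and
$$\Delta_k\le\|D_k\|\Delta_{k-1}+2\sqrt{2m/b_k}\,\Xi.$$
Consider the statement
$$(\mathcal H_k):\qquad\|D_l\|\le e^{1/K}\hat c_l\quad\text{for all }1\le l\le k.$$
By (3), $8e^2(K+1)^2m\,\Xi^2\le\kappa^{1/4}$. So $(\mathcal H_k)$ implies
$$\Delta_k^2\le\kappa^{1/4}\max_{j\le k}\ b_j^{-1}\prod_{l=j+1}^k\hat c_l^2. \tag{7}$$

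**Induction step.** We claim that, for $k<K$, $(\mathcal H_k)$ and $\Delta_k^2\le\kappa$ imply $(\mathcal H_{k+1})$.

For $k\ge1$, we have $\zeta_k^i=e^{-m}\tilde\zeta^i+\sqrt{1-e^{-2m}}\,\xi_k^{z,i}$, where the $\tilde\zeta^i$ have diameter at most $\kappa$. The weighted standard deviation is a seminorm, and $e^{-m}\le\kappa^{-2}$. Replacing $\xi_k^z$ by $\zeta_k$ in Lemma 4 therefore changes the standard deviation in any unit direction by at most $3/\kappa$. It changes the variance by at most $9/\kappa$, which is at most $\epsilon/2$ by (3). For $k=0$ there is no change. Thus
$$(1-\epsilon)\Sigma_k^\circ\preceq\hat\Sigma_k\preceq(1+\epsilon)\Sigma_k^\circ,$$
and Lemma 3 gives $(\mathcal H_{k+1})$.

**Part 1.** Let $v=\kappa^{-d/(4(d+K))}$, and suppose that $\hat v_k>v$ for all $k<K$. The weighted arithmetic–geometric mean inequality gives $\hat c_l^2\le v^{-1/d}\rho_l^{-r/d}$. Since $v^{-K/d}=\kappa^{1/4}v$ and $r/d\ge1/2$, (7) becomes
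$$\Delta_k^2\le v\,(\kappa/b_k)^{1/2}.$$
This is at most $\kappa$, so the induction runs from $(\mathcal H_0)$ to $(\mathcal H_K)$. We conclude that $\hat v_K\le\Delta_K^2\le v$.

**Part 2.** We always have $\hat c_l^2\le d/(r\rho_l)\le e^{1/r}/\rho_l$. If $K\le\frac r2\log\kappa$, then (7) becomes $\Delta_k^2\le\kappa^{3/4}/b_k$. The induction again reaches $K$, and $\Delta_K\le\kappa^{-1/8}$.

**Test population.** Condition on the training run. Let $\mu$ be the image of the origin under the flows and the noise-free parts of the kernels. With probability at least $1-1/\kappa$, the test noise is bounded by $\Xi$. The same recursion, with half the noise, then places every final test particle within $\kappa^{-1/8}/2$ of $\mu$. This ball has mass at most $0.4\kappa^{-1/8}$. Lemma 1 gives $\mathcal F\le0.4\kappa^{-1/8}+3/\kappa\le\kappa^{-1/8}$. ∎

### C.2 Technical lemmas

**Lemma 3.** *If $(1-\epsilon)\Sigma_{k-1}^\circ\preceq\hat\Sigma_{k-1}\preceq(1+\epsilon)\Sigma_{k-1}^\circ$, then $\|D_k\|\le e^{1/K}\hat c_k$.*

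*Proof.* The optimal translation centers the cloud. The diagonal $\theta$ of $D_k$ then minimizes the strictly convex function
$$\tfrac12\theta^\top H\theta-\sum_i\log\theta_i,\qquad H=P_k\odot\hat\Sigma_{k-1},$$
where $\odot$ is the entrywise product. So $(H\theta)_i=1/\theta_i$.

Put $H_0=P_k\odot\Sigma_{k-1}^\circ$, $c=\hat c_k$ and $\theta_0=c\mathbf 1$. Then $(H_0\theta_0)_i=1/c$ and $\theta_0^\top H_0\theta_0=d$. By the Schur product theorem, $-\epsilon H_0\preceq H-H_0\preceq\epsilon H_0$.

Subtract the two optimality conditions and take the inner product with $g=\theta-\theta_0$. Writing $\tau^2=g^\top H_0g$, we obtain
$$\sum_i\frac{g_i^2}{c\,\theta_i}=-g^\top(H-H_0)\theta_0-g^\top Hg\le\epsilon\sqrt d\,\tau-(1-\epsilon)\tau^2\le\epsilon^2d=K^{-2},$$
where we used $\epsilon\le3/4$. Finally, $g_i^2/(c\theta_i)=4\sinh^2(\frac12\log(\theta_i/c))\ge\log^2(\theta_i/c)$. ∎

**Lemma 4.** *With probability at least $1-1/\kappa$, for every $k<K$, the $W_k$-weighted covariance of the vectors $(y_k^i/\sqrt{\hat v_k},\,\xi_k^{z,i})$ is within $\epsilon/2$ of $I_d$ in operator norm.*

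*Proof.* Condition on $W_k$ and the $y_k^i$, which are independent of the $\xi_k^{z,i}$. Let $w_i$ be the centered and standardized values of $y_k^i$. Then
$$\sum_i(W_k^i)^2\le(AN)^{-1},\qquad\sum_i(W_k^iw_i)^2\le\max_iW_k^i\le(AN)^{-1/2}.$$
Apply Gaussian and Bernstein tail bounds entrywise, with a union bound over at most $2d^2K\le\kappa$ entries. With probability at least $1-1/\kappa$, for a universal $C'$:

- every entry of $\sum_iW_k^iw_i\xi_k^{z,i}$ has modulus at most $C'\sqrt{\log\kappa}\,(AN)^{-1/4}$;
- every entry of $\sum_iW_k^i\xi_k^{z,i}$ and of $\sum_iW_k^i(\xi_k^{z,i}(\xi_k^{z,i})^\top-I)$ has modulus at most $C'\log\kappa\,(AN)^{-1/2}$.

Put $\tau=\sqrt{d\log\kappa}\,(AN)^{-1/4}$. By (3), $\tau\le C^{-1/4}\epsilon<1$. The error in operator norm is then at most a universal multiple of $\tau$, which is below $\epsilon/2$ for $C$ large. ∎

## D. Proof of the lower bound for general families

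All limits are taken as $J\to\infty$ through odd integers, with $b\ge J^6$. By (4), the normalizing constant of $\gamma_b$ is $(1+o(1))J\sqrt{2\pi/b}$.

### D.1 Proof of Theorem 3

**Part 1.** The number of steps does not depend on $J$, and the particle moves by $O_{\mathbb P}(J^{-3})$. With probability tending to one it stays near the same ray, and the ratios of $q$ in the acceptance probabilities tend to one. The updates of $\zeta=\sqrt{b_k}\,n$ can therefore be coupled, with probability tending to one, to the Metropolis kernel $M$ with target and increments $\mathcal N(0,1)$.

By Mengersen and Tweedie (1996, Theorem 3.2), there are $C_0<\infty$ and $\lambda<1$ such that
$$\|M^m(\zeta,\cdot)-\mathcal N(0,1)\|_{\rm TV}\le C_0e^{|\zeta|}\lambda^m.$$
With $m=\lceil C\log(2K)\rceil$, the run thus agrees with the ideal sampler of Appendix A.2, for $r=1$ and $\log\kappa=S$, except with probability $0.01+o(1)$. Since $Z=(1+o(1))e^{-S/2}$, the claim follows from (6) and Chebyshev's inequality.

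**Part 2.** The bound is trivial when $N\ge e^{S^2/72}$. Suppose it fails along a sequence $J\to\infty$. Passing to a subsequence, we may assume that $N$, $K$ and the numbers of Metropolis steps are constant, and that each ratio $b_k/b_{k-1}$ has a limit $\rho_k$. Then $\prod_k\rho_k=e^S$.

We first show that, at every stage, the law of each particle is contiguous to the current target. This means that events of vanishing target probability have vanishing probability for the particle. It holds initially, and each operation preserves it:

- For transport, $\mathrm{KL}((T_k)_\#\pi_{k-1}\|\pi_k)$ is bounded by Proposition 2, and any two laws satisfy $\mu(U)\le(\mathrm{KL}(\mu\|\nu)+\log2)/\log(1/\nu(U))$.
- Resampling selects among a fixed number of particles.
- For an invariant kernel $M$, $\pi_k(U)\to0$ implies $M(\cdot,U)\to0$ in $\pi_k$-probability.

By contiguity, the conclusions of Propositions 2 and 3 apply to every particle. The $k$-th transport changes $\log|x|$ by $-t_k+o_{\mathbb P}(1)$, where $t_k\ge\frac13\log\rho_k$. Each Metropolis step changes it by $o_{\mathbb P}(1)$. Hence
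$$\max_i\log|X_K^i|\le\max_i\log|X_0^i|-S/3+o_{\mathbb P}(1).$$
Under both $\pi_0$ and $\pi_K$, $\log|x|$ converges in law to $\mathcal N(0,1)$. Let $\Phi$ be its distribution function. Lemma 1 with $U=\{\log|x|\le-S/6\}$ gives
$$\limsup\mathcal F\le(N+1)\,\Phi(-S/6)\le\tfrac12(N+1)\,e^{-S^2/72},$$
a contradiction. ∎

### D.2 Rigidity of the optimal flow

**Proposition 2.** *Suppose $b'/b\to\rho\in[1,e^S]$. Let $T_J\in\mathcal T$ minimize $\mathcal K_J(T)=\mathrm{KL}(T_\#\pi_b\|\pi_{b'})$ to within $1/J$. Then $\mathcal K_J(T_J)$ is bounded, and*
$$\log\big(|T_J(x)|/|x|\big)\to-t\quad\text{in }\pi_b\text{-probability},$$
*where $2t+\log(1+t)=\log\rho$. In particular, $\frac13\log\rho\le t\le\frac12\log\rho$.*

*Proof.* Up to an $o(1)$ term that does not depend on $T$,
$$\mathcal K_J(T)=\pi_b\Big[\log\frac{q(s(x))}{q(s(Tx))}-\log|\det\nabla T(x)|+\frac{b'}2n(Tx)^2\Big]-\frac{1+\log\rho}2. \tag{8}$$
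For the dilation by $e^\theta$, this converges to
$$F(\theta)=\tfrac12\theta^2-\theta+\tfrac12\big(\rho e^{2\theta}-1-\log\rho\big).$$
The function $F$ is strictly convex with minimizer $-t$. By (T2), $\limsup\mathcal K_J(T_J)\le F(-t)$.

**Compactness.** The function $-\log q$ is bounded below and coercive, and the Jacobian term is bounded. So (8) shows that $T_J(x)$ is tight under $\pi_b$ and that $\pi_b[b\,n(T_Jx)^2]$ is bounded. By (T1), $T_J(0)$ is then bounded. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $T_J$ and $\nabla T_J$ converge locally uniformly. The limit $T$ is a bi-Lipschitz $C^1$ diffeomorphism. It suffices to prove the claim along such a subsequence.

Take independent $s\sim q$, $\vartheta$ uniform on the circle, and $\xi\sim\mathcal N(0,1)$. Let $e_j$ be the ray direction nearest to $\vartheta$, and put
$$Y=s(\cos\vartheta,\sin\vartheta),\qquad Y_J=se_j,\qquad X_J=Y_J+b^{-1/2}\xi e_j^\perp.$$
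Then $\pi_b$ is the law of $X_J$ conditioned on an event of probability $1-o(1)$. Both $X_J$ and $Y_J$ converge almost surely to $Y$, whose density is $\bar\pi(x)=q(|x|)/(2\pi|x|)$. Almost surely $T(Y)\ne0$. We must show that $\Lambda:=\log(|T(Y)|/|Y|)$ equals $-t$ almost surely.

**Angles cannot be contracted.** Let $\varphi_J=\arg T_J$ and $\varphi=\arg T$, viewed locally as functions of the polar coordinates $(s,\vartheta)$. Since $|n(x)|=\mathrm{dist}(x,\Gamma)$ and the maps are uniformly Lipschitz,
$$\mathrm{dist}(T_J(Y_J),\Gamma)=O_{\mathbb P}(b^{-1/2})=o_{\mathbb P}(1/J).$$
Therefore $\exp(\mathrm iJ\varphi_J(Y_J))\to1$ in probability.

The point $se_{j+1}$ has the same law as $Y_J$. For fixed $\tau>0$, the law of $(s+\tau/J)e_j$ differs from it by $o(1)$ in total variation. The same convergence thus holds at both points. Taking ratios and using the convergence of the Jacobians gives, almost surely,
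$$\exp\big(2\pi\mathrm i\,\partial_\vartheta\varphi(Y)\big)=1,\qquad\exp\big(\mathrm i\tau\,\partial_s\varphi(Y)\big)=1.$$
The choices $\tau=1$ and $\tau=\sqrt2$ show that $\partial_s\varphi(Y)=0$. Moreover $\partial_\vartheta\varphi(Y)$ is an integer. It is nonzero because $\nabla T$ is invertible. Hence $|\partial_\vartheta\varphi(Y)|\ge1$.

**Width of the transported arms.** With probability tending to one, $T_J(X_J)$ and $T_J(Y_J)$ have the same nearest ray, and its direction converges to $T(Y)/|T(Y)|$. A first-order expansion gives
$$\sqrt b\,n(T_JX_J)=O_J+e^\Lambda\,\partial_\vartheta\varphi(Y)\,\xi+o_{\mathbb P}(1),\qquad O_J=\sqrt b\,n(T_JY_J).$$
The variables $O_J$ are tight, and $(O_J,Y)$ is independent of $\xi$. Along a further subsequence, $(O_J,Y,\xi)$ converges in law to $(O,Y,\xi)$, with $\xi$ independent of $(O,Y)$. Fatou's lemma gives
$$\liminf\pi_b[b\,n(T_Jx)^2]\ge\mathbb E\big[O^2+e^{2\Lambda}(\partial_\vartheta\varphi(Y))^2\big]\ge\mathbb Ee^{2\Lambda}. \tag{9}$$

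**Identification of the limit.** The variable $\Lambda$ is integrable, since $T$ is bi-Lipschitz and $\bar\pi$ is bounded with log-normal tails. By the formula for $\bar\pi$,
$$\mathbb E\Big[\log\frac{q(|Y|)}{q(|T(Y)|)}-\log|\det\nabla T(Y)|\Big]=\mathrm{KL}(T_\#\bar\pi\|\bar\pi)-\mathbb E\Lambda.$$
Since $\log|Y|\sim\mathcal N(0,1)$, the Donsker–Varadhan inequality gives $\mathrm{KL}(T_\#\bar\pi\|\bar\pi)\ge\frac12(\mathbb E\Lambda)^2$. Apply Fatou's lemma to the term $-\log q(s(T_Jx))$ in (8), dominated convergence to the Jacobian and $\log q(s(x))$ terms, and (9) to the last term. This yields
$$F(-t)\ge\liminf\mathcal K_J(T_J)\ge F(\mathbb E\Lambda)+\frac\rho2\big(\mathbb Ee^{2\Lambda}-e^{2\mathbb E\Lambda}\big).$$
The last term is nonnegative by Jensen's inequality, and $-t$ is the unique minimizer of $F$. Hence $\mathbb E\Lambda=-t$, and equality in Jensen's inequality forces $\Lambda$ to be constant. ∎

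### D.3 Random-walk Metropolis kernels

**Proposition 3.** *Let $X\sim\pi_b$, and let $X'$ be the result of one random-walk Metropolis step with any symmetric increment law, possibly depending on $J$. Then $\log|X'|-\log|X|\to0$ in probability.*

*Proof.* Under $\pi_b$, $|X|$ is bounded away from zero in probability. It therefore suffices to show that, for every $\eta>0$,
$$\sup_{|w|\ge\eta}\int\min\big(\pi_b(x),\pi_b(x+w)\big)\,dx\to0,$$
because the integral is the stationary acceptance probability of the increment $w$.

Fix $L$ and let $U=\{|n(x)|\le L/\sqrt b\}$. The integral is at most
$$2\pi_b(U^c)+\mathbb P(X\in U,\ X+w\in U).$$
On the last event, in the representation (4), $se_j+w$ lies within $2L/\sqrt b$ of some line $\mathbb Re_{j'}$. Since $J$ is odd, distinct lines meet at an angle of at least $\pi/J$.

For each $j'\ne j$, this confines $s$ to an interval of length at most $2LJ/\sqrt b$. As $q$ is bounded, these cases have total probability $O(LJ^2/\sqrt b)=O(L/J)$. For $j'=j$, it requires $|w\cdot e_j^\perp|\le2L/\sqrt b$. For large $J$, this holds for at most one $j$, which has probability $1/J$.

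The upper limit of the supremum is thus at most $4\Phi(-L)$. Let $L\to\infty$. ∎
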